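\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\BR}{\operatorname{BayesReg}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Thompson Sampling Regret Bound\\
Under Unknown Network Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When spillovers are additive, the total reward of a network experiment on $n$
units is an affine function of the treatment vector, whatever the network may
be. Gleich, Laber, and Volfovsky use this fact to bound the Bayesian regret of
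Thompson sampling by $R\sqrt{nT\,\Ent(\Z^*)/2}$, where $\Ent(\Z^*)$ is the
entropy of the optimal allocation. Their proof invokes the information-ratio
theory of Russo and Van Roy. We give a direct proof with the same constant, for
every prior. An orthonormal expansion writes the regret exactly as the mean of
a martingale indexed by the optimal allocation. Hoeffding's lemma and one use
of Jensen's inequality then finish the argument, without mutual information,
divergences, or matrix inequalities. As in the theorem of Russo and Van Roy,
$R$ must control the observed reward, noise included. If $R$ bounds only the
gaps between mean rewards, we show that the stated inequality is false, and we
prove the same rate with the missing noise term restored.
\end{abstract}

\section{Introduction}

A coupon sent to one customer can change what her friends buy, and a vaccine
given to one person can protect his household. An experimenter who allocates
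such treatments over time should account for these spillovers, but she seldom
knows the network along which they travel. Thompson sampling offers a natural
policy: draw a network and reward parameters from the posterior, and use the
allocation that would be best if the draw were correct.

The main theorem of \citet[Theorem~1]{glv_unknown} bounds the regret of this
policy under additive spillovers by a quantity of order
$\sqrt{nTB\log(en/B)}$, for $n$ units, $T$ rounds, and budget $B$. Their proof
is a reduction. The work is done by the information-ratio analysis of linear
bandits \citep{rvr}, supplemented by lemmas on vector feedback from
\citet{glv_known}. That analysis measures how much each observation reveals
about the optimal allocation and compares this amount with the regret of the
round.

We show that the information gain need not be measured at all. The paper makes
two contributions.

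\begin{enumerate}
\item \textbf{A direct proof of the regret bound.} We recover the entropy
bound and its constant (Theorem~\ref{thm:main}) from one orthonormal expansion
and one exponential moment. The whole proof is Appendix~\ref{app:main}. The
unknown intercept and the node-level feedback require no separate steps.
\item \textbf{The meaning of the constant $R$.} \citet{glv_unknown} call $R$ a
bound on one-step regret, whereas the result they invoke requires a bound on
the range of observed rewards. Theorem~\ref{thm:main} covers the latter
reading. If $R$ bounds only mean gaps, their inequality can fail for every
policy (Proposition~\ref{prop:false}). For that reading we prove the same rate
under their Gaussian noise model, with no further assumption
(Theorem~\ref{thm:gaps}). Neither result is used to prove
Theorem~\ref{thm:main}.
\end{enumerate}

Section~\ref{sec:related} reviews earlier proofs and the ideas we borrow.
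Sections~\ref{sec:model} and~\ref{sec:ts} describe the model and the policy,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion}
discusses their scope. Proofs are in the appendices.

\section{Background and Related Work}\label{sec:related}

\paragraph{Bandits with interference.}
\citet{agarwal} study regret under neighborhood interference by Fourier
methods. \citet{glv_known} analyze Thompson sampling on an observed network,
and \citet{glv_unknown} place a prior on the network itself. We take the
problem from the last paper, together with the observation that additive
spillovers reduce it to an $n$-dimensional linear bandit.

\paragraph{Entropy bounds for Thompson sampling.}
The bound $\sqrt{dT\Ent/2}$ for $d$-dimensional linear bandits with rewards in
$[0,1]$ is due to \citet{rvr}, who also treat sub-Gaussian rewards. Theirs is
the simplest earlier proof that we know. It expands the information gain as a
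double sum of Kullback--Leibler divergences and bounds each by Pinsker's
inequality. It then compares the trace and Frobenius norm of a low-rank matrix
indexed by pairs of actions, and sums over rounds using Cauchy--Schwarz and the
chain rule. \citet{neu} and \citet{gouverneur} follow this outline with
information about the parameter in place of information about the optimal
action. \citet{zhang} and \citet{hamidi} use decoupling inequalities that play
the role of the matrix step, and go on to bound a cumulative prediction error
or variance. All of these arguments, like ours, exploit the conditional
independence of the sampled and optimal actions.

\paragraph{Reward estimators and martingales.}
Our ingredients are individually known. The kernel $K_t$ below gives the
one-sample least-squares estimator of adversarial linear bandits \citep{dani},
with actions centered to remove an intercept as in \citet{krishnamurthy}. The
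closest precedent is \citet{zimmert}, who insert unbiased estimators into the
Bayesian regret and then bound it through mirror-descent stability and Bregman
divergences between successive posterior means. Bounding the mean of a selected
statistic by the information or entropy of the selection is the idea of
\citet{russozou}. Averaging exponential supermartingales over a prior is the
method of mixtures \citep{robbins}; see \citet{seldin} for its PAC-Bayesian
form. What we add is the observation that, once both actions and rewards are
centered, these tools give the bound of \citet{rvr} directly and with its exact
constant.

\section{Model}\label{sec:model}

\paragraph{Setup.}
A pair $\omega=(\mathbf{A},\boldsymbol{\theta})$, consisting of a network on
$n$ units and reward parameters, is drawn from an arbitrary prior. For an
integer budget $1\le B\le n$, let
$\mathcal{Z}_B=\{\z\in\{0,1\}^n:\|\z\|_1\le B\}$. In round $t$ the experimenter
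picks $\Z_t\in\mathcal{Z}_B$ and sees the node-level rewards
$\mathbf{r}_t\in\mathbb{R}^n$, whose total is
$Y_t=\mathbf{1}_n^\top\mathbf{r}_t$. We write
$\D_t=(\Z_1,\mathbf{r}_1,\dots,\Z_t,\mathbf{r}_t)$ for the full history and
$\E_t=\E[\,\cdot\mid\D_{t-1}]$.

\paragraph{Outcome model.}
The mean total reward is a function $f=f_\omega$ on $\mathcal{Z}_B$, so that
$\E[Y_t\mid\omega,\D_{t-1},\Z_t]=f(\Z_t)$.

\begin{assumption}[Modular collapse]\label{ass:affine}
There are $c_\omega\in\mathbb{R}$ and $\mathbf{s}_\omega\in\mathbb{R}^n$ with
$f(\z)=c_\omega+\z^\top\mathbf{s}_\omega$ on $\mathcal{Z}_B$.
\end{assumption}

For example, if unit $i$ has mean reward
$\alpha_i+\tau_iz_i+\sum_j\eta_{ij}z_j$, the assumption holds with
$c_\omega=\sum_i\alpha_i$ and $s_{\omega,j}=\tau_j+\sum_i\eta_{ij}$.

\paragraph{Optimal allocation and regret.}
Let $\Z^*=\Z^*(\omega)$ maximize $f$ over $\mathcal{Z}_B$, with ties broken by
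a fixed rule. Let $p$ be its prior law and
$\Ent(\Z^*)=-\E\log p(\Z^*)$ its entropy in nats. The Bayesian regret is
\[
\BR_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\E[f(\Z^*)-f(\Z_t)].
\]

\section{Thompson Sampling With the Exact Posterior}\label{sec:ts}

In round $t$, Thompson sampling draws $\omega_t$ from the posterior of $\omega$
using fresh randomness and plays $\Z_t=\Z^*(\omega_t)$. Let $p_t$ be the law of
$\Z^*$ given $\D_{t-1}$. We use only one property of the policy:
\begin{equation}\label{eq:match}
\text{given $\D_{t-1}$, the allocation $\Z_t$ has law $p_t$ and is independent
of $\omega$.}
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{The Regret Bound Under Modular Collapse}

Let $\xi_t=Y_t-\E[Y_t\mid\D_{t-1},\Z_t]$ be the error in predicting the total
reward. If $Y_t$ lies in a fixed interval of length $R$, so that no realized
total can fall short of another by more than $R$, then Hoeffding's lemma
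\citep{hoeffding} gives
\begin{equation}\label{eq:mgf}
\E\bigl[e^{u\xi_t}\mid\D_{t-1},\Z_t\bigr]\le e^{u^2R^2/8}
\qquad\text{for all }u\in\mathbb{R}.
\end{equation}
Indeed, the logarithm of the left side vanishes at $u=0$ along with its first
derivative. Its second derivative is the variance of a law on an interval of
length $R$, and so is at most $R^2/4$.

\begin{theorem}[Regret of exact posterior sampling]\label{thm:main}
Let Assumption~\ref{ass:affine} hold. Suppose that each $Y_t$ lies in a fixed
interval of length $R$ or, more generally, that \eqref{eq:mgf} holds for each
$t$. Then Thompson sampling has
\[
\BR_T\le R\sqrt{\frac{nT\,\Ent(\Z^*)}{2}}
     \le R\sqrt{\frac{nT\,B\log(en/B)}{2}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It attaches to each fixed allocation
$\z$ a sum $\sum_tK_t(\z,\Z_t)\xi_t$ of martingale differences. At $\z=\Z^*$,
this sum has mean exactly $\BR_T$, and each weight has mean square at most $n$.
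Table~\ref{tab:compare} compares the two routes. Hoeffding's lemma is the dual
form of Pinsker's inequality, so they share that analytic input. The saving is
in the other steps: we never form the law of an observation given $\Z^*$, and
the linear algebra consists of identities.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of Theorem~\ref{thm:main}, with cited results
unpacked.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Task & Information-ratio proof & This proof\\
\midrule
Use bounded rewards & Pinsker's inequality & Hoeffding's lemma\\
Use linearity & rank factorization, trace--Frobenius inequality
  & orthonormal expansion\\
Sum over rounds & chain rule, Cauchy--Schwarz & tower rule, Jensen\\
Compute the information gain & expansion into divergences & not needed\\
Allow vector feedback & data processing & not needed\\
\bottomrule
\end{tabular}
\end{table}

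Theorem~\ref{thm:main} also covers the noise model of \citet{glv_unknown}.

\begin{assumption}[Gaussian noise]\label{ass:noise}
In each round, $\mathbf{r}_t$ is its mean vector plus an
$N(\mathbf{0},\sigma^2\mathbf{I}_n)$ error that is independent of
$(\omega,\D_{t-1},\Z_t)$.
\end{assumption}

\begin{corollary}\label{cor:gauss}
Under Assumptions~\ref{ass:affine} and~\ref{ass:noise}, if $f$ takes values in
a fixed interval of length $R_0$, then the bounds of Theorem~\ref{thm:main}
hold with $R=\sqrt{R_0^2+4n\sigma^2}$.
\end{corollary}

\subsection{When Only the Mean Gaps Are Bounded}

A bound $R$ on one-step regret could instead be taken to mean
\begin{equation}\label{eq:gap}
f(\Z^*)-f(\Z_t)\le R\qquad\text{almost surely, for every }t.
\end{equation}
This condition says nothing about the noise. It therefore does not imply the
bounded-reward hypothesis of \citet[Assumption~1]{rvr}, and no argument can
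derive the bound of Theorem~\ref{thm:main} from it.

\begin{proposition}[The noise level must appear]\label{prop:false}
For all $n$, $B$, and $T\ge16n$, there is an instance of
Assumptions~\ref{ass:affine} and~\ref{ass:noise} in which every policy
satisfies \eqref{eq:gap} with $R=1$, and yet has
$\BR_T>0.15\,T>\sqrt{nT\,\Ent(\Z^*)/2}$.
\end{proposition}

Once the noise level is included, the rate survives even for an unbounded
intercept with an arbitrary prior.

\begin{theorem}[Regret under bounded mean gaps]\label{thm:gaps}
Under Assumptions~\ref{ass:affine} and~\ref{ass:noise} and
condition~\eqref{eq:gap}, Thompson sampling has
\[
\BR_T\le\bigl(4R+9\sigma\sqrt n\bigr)\sqrt{nT\,\Ent(\Z^*)}.
\]
\end{theorem}

Appendices~\ref{app:false} and~\ref{app:gaps} prove these two statements.

\section{Limitations and Conclusion}\label{sec:discussion}

\paragraph{Limitations.}
Like the original theorem, our results concern exact posterior sampling. A
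Gibbs sampler run for finitely many sweeps need not satisfy \eqref{eq:match}.
The posterior uses all node-level rewards, but the analysis draws only on their
total, so a better dependence on $n$ may be possible. We have not optimized the
constants in Theorem~\ref{thm:gaps}.

\paragraph{Conclusion.}
Under additive spillovers, the regret of Thompson sampling equals the bias
created by evaluating a family of mean-zero sums at the random index $\Z^*$.
The dimension controls the size of the weights in those sums, and the entropy
of $\Z^*$ controls the effect of the selection. These two facts give the regret
bound.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2024)]{agarwal}
Agarwal, A., Agarwal, A., Masoero, L., and Whitehouse, J. (2024).
Multi-armed bandits with network interference. In \emph{NeurIPS}.

\bibitem[Dani et~al.(2007)]{dani}
Dani, V., Hayes, T.~P., and Kakade, S.~M. (2007).
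The price of bandit information for online optimization. In \emph{NeurIPS}.

\bibitem[Gleich et~al.(2026a)]{glv_unknown}
Gleich, A., Laber, E., and Volfovsky, A. (2026a).
Adaptive policy learning under unknown network interference. arXiv:2605.11191.

\bibitem[Gleich et~al.(2026b)]{glv_known}
Gleich, A., Laber, E., and Volfovsky, A. (2026b).
Scalable policy maximization under network interference.
In \emph{AISTATS}, PMLR 300:4384--4392.

\bibitem[Gouverneur et~al.(2023)]{gouverneur}
Gouverneur, A., Rodr\'iguez-G\'alvez, B., Oechtering, T.~J., and Skoglund, M.
(2023). Thompson sampling regret bounds for contextual bandits with
sub-Gaussian rewards. arXiv:2304.13593.

\bibitem[Hamidi and Bayati(2021)]{hamidi}
Hamidi, N. and Bayati, M. (2021).
The elliptical potential lemma for general distributions with an application to
linear Thompson sampling. arXiv:2102.07987.

\bibitem[Hoeffding(1963)]{hoeffding}
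Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Krishnamurthy et~al.(2018)]{krishnamurthy}
Krishnamurthy, A., Wu, Z.~S., and Syrgkanis, V. (2018).
Semiparametric contextual bandits. In \emph{ICML}.

\bibitem[Neu et~al.(2022)]{neu}
Neu, G., Olkhovskaya, J., Papini, M., and Schwartz, L. (2022).
Lifting the information ratio: An information-theoretic analysis of Thompson
sampling for contextual bandits. In \emph{NeurIPS}.

\bibitem[Robbins(1970)]{robbins}
Robbins, H. (1970).
Statistical methods related to the law of the iterated logarithm.
\emph{Annals of Mathematical Statistics}, 41:1397--1409.

\bibitem[Russo and Van~Roy(2016)]{rvr}
Russo, D. and Van~Roy, B. (2016).
An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17(68):1--30. arXiv:1403.5341.

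\bibitem[Russo and Zou(2020)]{russozou}
Russo, D. and Zou, J. (2020).
How much does your data exploration overfit? Controlling bias via information
usage. \emph{IEEE Transactions on Information Theory}, 66:302--323.

\bibitem[Seldin et~al.(2012)]{seldin}
Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J., and Auer, P.
(2012). PAC-Bayesian inequalities for martingales.
\emph{IEEE Transactions on Information Theory}, 58:7086--7093.

\bibitem[Zhang(2021)]{zhang}
Zhang, T. (2021).
Feel-Good Thompson sampling for contextual bandits and reinforcement learning.
arXiv:2110.00871.

\bibitem[Zimmert and Lattimore(2019)]{zimmert}
Zimmert, J. and Lattimore, T. (2019).
Connections between mirror descent, Thompson sampling and the information
ratio. In \emph{NeurIPS}. arXiv:1905.11817.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Given $\D_{t-1}$, apply Gram--Schmidt in $L^2(p_t)$ to the $n$ centered
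coordinates $\z\mapsto z_i-\E_tZ_{t,i}$, discarding dependent ones. This gives
an orthonormal basis $\phi_1,\dots,\phi_d$, with $d\le n$, of the affine
functions that have mean zero under $p_t$. Set these functions to zero off the
support of $p_t$, and put
\[
K_t(\z,\z')=\sum_{j=1}^d\phi_j(\z)\phi_j(\z'),\qquad k_t=K_t(\Z^*,\Z_t).
\]
The function $K_t$ is determined by $\D_{t-1}$.

\begin{lemma}[Regret identity]\label{lem:identity}
We have $\E k_t^2\le n$. If $W=Y_t-b$ is square integrable, where $b$ is any
function of $(\D_{t-1},\Z_t)$, then $\E[k_tW]=\Delta_t$.
\end{lemma}

\begin{proof}
By \eqref{eq:match}, given $\D_{t-1}$ the allocations $\Z^*$ and $\Z_t$ are
independent draws from $p_t$. Writing $\langle\cdot,\cdot\rangle$ for the inner
product of $L^2(p_t)$, we get
\[
\E_tk_t^2=\sum_{i,j}\langle\phi_i,\phi_j\rangle^2=d\le n,
\qquad
\E_t[k_tb]=\sum_j\langle\phi_j,1\rangle\langle\phi_j,b\rangle=0.
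\]
For each $\omega$, the function $f-\langle f,1\rangle$ is affine with mean
zero, so it equals $\sum_j\langle\phi_j,f\rangle\phi_j$ on the support of
$p_t$. This support contains $\Z^*$ almost surely. Hence, by \eqref{eq:match},
\[
\E_t[k_tY_t\mid\omega]=\sum_j\phi_j(\Z^*)\langle\phi_j,f\rangle
=f(\Z^*)-\langle f,1\rangle=\E_t[f(\Z^*)-f(\Z_t)\mid\omega].
\]
Average over $\omega$, subtract $\E_t[k_tb]=0$, and average over $\D_{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda>0$. For each nonrandom $\z\in\mathcal{Z}_B$, let
\[
S(\z)=\sum_{t=1}^T\Bigl(\lambda K_t(\z,\Z_t)\,\xi_t
      -\frac{\lambda^2R^2}{8}K_t(\z,\Z_t)^2\Bigr).
\]
The coefficient $\lambda K_t(\z,\Z_t)$ and all earlier summands are determined
by $(\D_{t-1},\Z_t)$. Applying \eqref{eq:mgf} for $t=T,\dots,1$ in turn
therefore gives $\E e^{S(\z)}\le1$. By Jensen's inequality, and because one
nonnegative term is at most the whole sum,
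\begin{equation}\label{eq:select}
\exp\bigl(\E S(\Z^*)-\Ent(\Z^*)\bigr)
\le\E\bigl[p(\Z^*)e^{S(\Z^*)}\bigr]
\le\sum_{\z}p(\z)\,\E e^{S(\z)}\le1.
\end{equation}
Each $\xi_t$ is square integrable by \eqref{eq:mgf}, so
Lemma~\ref{lem:identity} applies with $W=\xi_t$ and yields
\[
\lambda\BR_T-\frac{\lambda^2R^2nT}{8}\le\E S(\Z^*)\le\Ent(\Z^*).
\]
Thus $\BR_T\le\Ent(\Z^*)/\lambda+\lambda R^2nT/8$. The infimum over $\lambda>0$
is $R\sqrt{nT\,\Ent(\Z^*)/2}$.

The second inequality follows from $\Ent(\Z^*)\le\log|\mathcal{Z}_B|$ and
\[
(B/n)^B|\mathcal{Z}_B|\le\sum_{\z\in\{0,1\}^n}(B/n)^{\|\z\|_1}
=(1+B/n)^n\le e^B.\qedhere
\]
\end{proof}

\subsection{Gaussian Noise}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Given $(\D_{t-1},\Z_t)$, the error $\xi_t$ is the sum of a centered variable
with range at most $R_0$ and an independent $N(0,n\sigma^2)$ variable. Its
moment generating function is at most $\exp(u^2R_0^2/8+u^2n\sigma^2/2)$. This
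is \eqref{eq:mgf} with $R^2=R_0^2+4n\sigma^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

\begin{proof}
Take the empty network and $\sigma=\sqrt T$. Give unit $1$ the mean reward
$sz_1$, with $s$ uniform on $\{-1,1\}$, and give every other unit mean reward
zero. Then $\Ent(\Z^*)=\log2$. The gap $f(\Z^*)-f(\Z_t)$ is $1$ if
$2Z_{t,1}-1\ne s$ and is $0$ otherwise.

The run of any policy can be simulated from $T$ independent $N(s,\sigma^2)$
observations and randomness independent of $s$. The best guess of $s$ from
these observations is the sign of their sum. It is wrong with probability
$\Phi(-\sqrt T/\sigma)=\Phi(-1)>0.15$, where $\Phi$ is the standard normal
distribution function. Hence $\BR_T>0.15\,T$. For $T\ge16n$, on the other hand,
$\sqrt{nT(\log2)/2}\le T\sqrt{(\log2)/32}<0.15\,T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gaps}}\label{app:gaps}

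We repeat the argument of Appendix~\ref{app:main} with two changes. The average
of past rewards cancels the intercept, and truncation replaces
\eqref{eq:mgf}.

\begin{proof}
Write $\Ent=\Ent(\Z^*)$, $\nu=\sigma\sqrt n$, $L=R+2\nu$, and
$e_t=Y_t-f(\Z_t)\sim N(0,\nu^2)$. For $t\ge2$, let $\bar Y_t$ and $\bar e_t$ be
the averages of $Y_i$ and $e_i$ over $i<t$, and set $W_t=Y_t-\bar Y_t$. By
\eqref{eq:gap}, every $f(\Z_i)$ lies in $[f(\Z^*)-R,f(\Z^*)]$, so
\begin{equation}\label{eq:W}
|W_t|\le R+|e_t|+|\bar e_t|.
\end{equation}

\textbf{The exponential moment.}
For $\lambda>0$ and nonrandom $\z$, define
\[
u_t(\z)=\lambda K_t(\z,\Z_t)W_t,\qquad
a_t(\z)=\E_t\bigl[u_t(\z)+u_t(\z)^2\bigr],
\]
and let $S(\z)=\sum_{t=2}^T\bigl(\min\{u_t(\z),1\}-a_t(\z)\bigr)$. Since
$e^{\min\{u,1\}}\le1+u+u^2$ for all real $u$, we have
$\E_te^{\min\{u_t(\z),1\}}\le1+a_t(\z)\le e^{a_t(\z)}$. Therefore
$\E e^{S(\z)}\le1$, and \eqref{eq:select} gives $\E S(\Z^*)\le\Ent$. (The
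estimates below also show that $S(\Z^*)$ is integrable.) By
Lemma~\ref{lem:identity}, $\E u_t(\Z^*)=\lambda\Delta_t$, so
\begin{equation}\label{eq:two}
\lambda\sum_{t=2}^T\Delta_t\le\Ent
+\sum_{t=2}^T\Bigl(\E a_t(\Z^*)+\E\bigl(u_t(\Z^*)-1\bigr)_+\Bigr).
\end{equation}

\textbf{The compensator.}
The function $a_t$ is determined by $\D_{t-1}$, so
$\E_ta_t(\Z^*)=\sum_{\z}p_t(\z)a_t(\z)$. The $\phi_j$ are centered and
orthonormal, so this sum equals
$\lambda^2\E_t\bigl[W_t^2\sum_j\phi_j(\Z_t)^2\bigr]$. Given $\D_{t-1}$, the
variable $\bar e_t$ is a function of $\omega$, and hence $\Z_t$ is independent
of $(e_t,\bar e_t)$. By \eqref{eq:W} and the triangle inequality in $L^2$,
\[
\E a_t(\Z^*)\le\lambda^2n\,\E\bigl(R+|e_t|+|\bar e_t|\bigr)^2\le\lambda^2nL^2.
\]

\textbf{The truncation error.}
By \eqref{eq:W}, $u_t(\Z^*)\le\alpha+\beta$, where
\[
\alpha=\lambda|k_t|\,(R+|e_t|+\nu),\qquad
\beta=\lambda|k_t|\,(|\bar e_t|-\nu)_+.
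\]
As $\alpha-1\le\alpha^2/4$, we get $(u_t(\Z^*)-1)_+\le\alpha^2/4+\beta$.
Independence of $e_t$ and $k_t$ gives $\E\alpha^2\le\lambda^2nL^2$. For a
standard normal $G$ with density $g$, and for $x\ge0$,
\[
\E(|G|-x)_+^2=2\int_0^\infty y^2g(x+y)\,dy
\le2e^{-x^2/2}\int_0^\infty y^2g(y)\,dy=e^{-x^2/2}.
\]
Since $\bar e_t$ has the law of $\nu G/\sqrt{t-1}$, Cauchy--Schwarz gives
$\E\beta\le\lambda\nu\sqrt n\,e^{-(t-1)/4}$. These bounds sum over $t\ge2$ to
at most $4\lambda\nu\sqrt n$.

\textbf{Combining the bounds.}
Substitute into \eqref{eq:two}, divide by $\lambda$, and add $\Delta_1\le R$:
\[
\BR_T\le R+4\nu\sqrt n
+\inf_{\lambda>0}\Bigl(\frac{\Ent}{\lambda}+\frac54\lambda nTL^2\Bigr)
=R+4\nu\sqrt n+L\sqrt{5nT\Ent}.
\]
If $T\Ent\ge1$, the right side is at most
$\bigl((1+\sqrt5)R+(4+2\sqrt5)\nu\bigr)\sqrt{nT\Ent}$, which proves the claim.
If $T\Ent<1$, use \eqref{eq:match}, $\E p_t=p$, and $x\ge1+\log x$ to get
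\[
\mathbb{P}(\Z_t=\Z^*)=\sum_{\z}\E\bigl[p_t(\z)^2\bigr]
\ge\sum_{\z}p(\z)^2\ge1-\Ent.
\]
Then \eqref{eq:gap} gives $\BR_T\le RT\Ent\le R\sqrt{T\Ent}$, and the claim
holds in this case too.
\end{proof}

\end{document}
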